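\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{textcomp}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Sphere}{\mathbb{S}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\norm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\dnorm}[1]{|\!|\!|#1|\!|\!|_{\star}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\cc}{\text{\textcent}}

\title{A Short Proof of Capra-Convexity\\
  for Nondecreasing Functions of the Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  A function of the support depends on a vector of~$\RR^d$ only through the
  positions of its nonzero entries. Chancelier and De~Lara proved that such a
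  function, if nondecreasing and finite-valued, equals its Capra-biconjugate as
  soon as the source norm and its dual are orthant-strictly monotonic. In this
  paper, we derive their theorem from the definitions in about half a page,
  with the supporting hyperplane theorem as the only result borrowed from
  convex analysis. The argument also identifies the norms for which the
  conclusion holds: they are those for which the support is constant on every
  segment of the unit sphere.
\end{abstract}

\noindent{\bf Key words}: support of a vector, Capra conjugacy, generalized
convexity, hidden convexity, orthant-strictly monotonic norms, supporting
hyperplane.

\section{Introduction}

A function of the support mapping (FSM) assigns to a vector of~$\RR^d$ a value
that depends only on which of its entries are nonzero. The standard example is
the $\ell_0$~pseudonorm, the number of such entries. These functions are
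constant along rays, and the Fenchel conjugacy retains almost nothing of them.
For this reason, Chancelier and De~Lara \cite{Hidden,Capra} introduced the Capra
coupling, in which the primal vector is normalized, by means of a source norm,
before the scalar product is taken. The main theorem of their paper~\cite{FSM}
says that nondecreasing finite-valued FSM are Capra-convex when the source norm
and its dual are orthant-strictly monotonic. Functions of~$\ell_0$ are treated
in~\cite{Factorization}, explicit subdifferentials for the $\ell_p$~norms
in~\cite{Subdifferential}, and Capra-convex sets in~\cite{Sets}.

The only proof of this theorem that we know of is the original one;
the proof in~\cite{Factorization}, for functions of~$\ell_0$, has the same
structure.\footnote{Numbered statements from these papers are quoted from their
  arXiv versions.}
It attaches local norms to each of the $2^d$ coordinate subspaces, and uses them
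to compute the Capra-conjugate \cite[Proposition~10, Lemma~11]{FSM} and the
Capra-subdifferential \cite[Proposition~12]{FSM}. It then selects a special dual
vector, by an existence result \cite[Proposition~6]{OSM}. Finally, it compares
the local norms of this vector, using the theorem that restriction and duality
commute for orthant-monotonic norms \cite[Propositions~25 and~26]{FSM}.

We replace all these steps by one observation: \emph{the points where a
supporting hyperplane touches the unit ball all have the same support}. Hence,
any supporting hyperplane at~$x$ stays away from the compact set of those points
of the ball that lack an index of the support of~$x$. These are the only points
of the ball where a nondecreasing FSM can be smaller than at~$x$, and the
theorem follows.

Two ideas come from the earlier work. Looking for a Capra-subgradient among the
large multiples of a dual vector, in the manner of an exact penalty, is the idea
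of \cite[Proposition~13]{FSM} and \cite[Proposition~7]{Factorization}. Deleting
entries in an equality case of the dual norm inequality is a step in the proof
of \cite[Proposition~6]{OSM}. We do it to both vectors at once, and this is why
the dual vector no longer has to be selected.

Sect.~\ref{sec:statement} gives the definitions and the statement of the
theorem. Sect.~\ref{sec:proof} contains the whole proof.
In Sect.~\ref{sec:consequences}, on which the proof does not depend, we recover
the hidden convexity and the variational formula of~\cite{FSM}, and we determine
all the source norms for which the conclusion of the theorem is true.
Closing remarks are in Sect.~\ref{sec:conclusion}.

\section{Capra-convexity and functions of the support mapping}
\label{sec:statement}

We fix notation in~\S\ref{ss:support}, recall the Capra conjugacy
in~\S\ref{ss:capra}, and state the theorem in~\S\ref{ss:theorem}.

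\subsection{Supports and norms}
\label{ss:support}

Let $d\geq 1$ and $V=\{1,\ldots,d\}$. For $x\in\RR^d$ and $K\subset V$, we write
$\supp(x)=\{j\in V \mid x_j\neq 0\}$, and $x_K$ is obtained from~$x$ by setting
to zero the entries outside~$K$. A \emph{nondecreasing FSM} is a function
$F\circ\supp$, where the set function~$F$ on~$2^V$ satisfies $F(J)\leq F(K)$
whenever $J\subset K$.

Let $\norm{\cdot}$ be a norm on~$\RR^d$, the \emph{source norm}, with closed
unit ball~$\Ball$ and unit sphere~$\Sphere$. Its dual norm is
$\dnorm{y}=\max_{u\in\Ball}\scal{u}{y}$, so that
$\scal{x}{y}\leq\norm{x}\,\dnorm{y}$. By the supporting hyperplane theorem
\cite[Corollary~11.6.1]{Rockafellar}, the convex set~$\Ball$ has a nonzero normal
vector at each boundary point. After rescaling, this reads
\begin{equation}
  \forall x\in\Sphere\,,\quad \exists v\in\RR^d\,,\quad
  \scal{x}{v}=\dnorm{v}=1\;.
  \label{eq:normal}
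\end{equation}

\subsection{Background on the Capra conjugacy}
\label{ss:capra}

Put $n(x)=x/\norm{x}$ for $x\neq0$, and $n(0)=0$.

\begin{definition}[{\cite[Definitions~2--4]{FSM}}]
  The \emph{Capra coupling} is $\cc(x,y)=\scal{n(x)}{y}$. The conjugate and the
  biconjugate of $f:\RR^d\to\RR\cup\{+\infty\}$ are
  \begin{equation}
    f^{\cc}(y)=\sup_{z\in\RR^d}\big(\cc(z,y)-f(z)\big)\;,\qquad
    f^{\cc\cc'}(x)=\sup_{y\in\RR^d}\big(\cc(x,y)-f^{\cc}(y)\big)\;.
    \label{eq:conjugates}
  \end{equation}
  The function~$f$ is \emph{Capra-convex} if $f^{\cc\cc'}=f$.
\end{definition}

Taking $z=x$ in~\eqref{eq:conjugates} shows that $f^{\cc\cc'}\leq f$. For a
finite-valued~$f$, a vector~$y$ is a \emph{Capra-subgradient} of~$f$ at~$x$ if
\begin{equation}
  \cc(z,y)-f(z)\leq\cc(x,y)-f(x)\;,\quad\forall z\in\RR^d\;.
  \label{eq:subgradient}
\end{equation}
In that case, $f^{\cc\cc'}(x)\geq\cc(x,y)-f^{\cc}(y)=f(x)$. So $f$ is
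Capra-convex if it has a Capra-subgradient at every point.

\subsection{The theorem of Chancelier and De Lara}
\label{ss:theorem}

\begin{definition}[{\cite[Definition~5]{FSM}}]
  A norm~$N$ on~$\RR^d$ is \emph{orthant-strictly monotonic} if $N(x)<N(x')$
  whenever $|x_i|\leq|x'_i|$ and $x_ix'_i\geq0$ for all $i\in V$, with
  $|x_j|<|x'_j|$ for at least one $j\in V$.
\end{definition}

We only use this definition for pairs $(x,x')=(u_K,u)$, where it says that
\begin{equation}
  u_K\neq u\implies N(u_K)<N(u)\;.
  \label{eq:deletion}
\end{equation}

\begin{theorem}[{\cite[Theorem~6]{FSM}}]
  \label{th:main}
  Assume that $\norm{\cdot}$ and $\dnorm{\cdot}$ are orthant-strictly monotonic.
  If $F:2^V\to\RR$ is nondecreasing, then
  \[
    (F\circ\supp)^{\cc\cc'}=F\circ\supp\;.
  \]
\end{theorem}

The proof comes in~\S\ref{ss:proof}, after one lemma.

\section{Supporting hyperplanes and the support mapping}
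\label{sec:proof}

The assumptions on the norms are used in~\S\ref{ss:lemma}, and the assumption
on~$F$ in~\S\ref{ss:proof}.

\subsection{Supports of dual vectors}
\label{ss:lemma}

\begin{lemma}
  \label{le:support}
  Assume that $\norm{\cdot}$ and $\dnorm{\cdot}$ are orthant-strictly monotonic.
  If $u\in\Ball$ and $\scal{u}{v}=\dnorm{v}=1$, then $\supp(u)=\supp(v)$.
\end{lemma}

\begin{proof}
  With $K=\supp(u)\cap\supp(v)$, we have
  \[
    1=\scal{u}{v}=\scal{u_K}{v_K}\leq\norm{u_K}\,\dnorm{v_K}\;.
  \]
  By~\eqref{eq:deletion}, both factors are at most~$1$, and their product is
  less than~$1$ unless $u_K=u$ and $v_K=v$. Hence $\supp(u)=K=\supp(v)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\label{ss:proof}

\begin{proof}
  We exhibit a Capra-subgradient of $f=F\circ\supp$ at every point~$x$.
  At $x=0$, the vector $y=0$ is one, because $f\geq f(0)$. For $x\neq0$,
  condition~\eqref{eq:subgradient} is unchanged when $x$ is replaced by~$n(x)$,
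  so we suppose that $x\in\Sphere$.

  Take any~$v$ as in~\eqref{eq:normal}, and let
  \[
    C=\big\{u\in\Ball \;\big|\; u_j=0 \text{ for some } j\in\supp(x)\big\}\;,
  \]
  a compact set that contains~$0$. Lemma~\ref{le:support}, applied to~$u$ and
  to~$x$, gives
  \begin{equation}
    u\in\Ball \text{ and } \scal{u}{v}=1 \implies \supp(u)=\supp(x)\;.
    \label{eq:face}
  \end{equation}
  No such~$u$ belongs to~$C$. Therefore $\theta=\max_{u\in C}\scal{u}{v}<1$, and
  we can set
  \[
    \lambda=\frac{f(x)-f(0)}{1-\theta}\geq0\;.
  \]
  Now let $u\in\Ball$.
  \begin{itemize}
  \item If $u\in C$, then
    $\lambda\scal{u}{v}-f(u)\leq\lambda\theta-f(0)=\lambda-f(x)$.
  \item If $u\notin C$, then $\supp(u)\supset\supp(x)$, so $f(u)\geq f(x)$ and
    $\lambda\scal{u}{v}-f(u)\leq\lambda-f(x)$.
  \end{itemize}
  For any $z\in\RR^d$, the choice $u=n(z)$ yields
  \[
    \cc(z,\lambda v)-f(z)\leq\lambda-f(x)=\cc(x,\lambda v)-f(x)\;,
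  \]
  so that $\lambda v$ is a Capra-subgradient of~$f$ at~$x$.
\end{proof}

We have thus also recovered the existence of Capra-subgradients at every point,
established in \cite[Proposition~13]{FSM}.

\section{Hidden convexity, variational formula and admissible norms}
\label{sec:consequences}

In~\S\ref{ss:hidden}, we reprove the two other results announced in the abstract
of~\cite{FSM}. In~\S\ref{ss:norms}, we replace the assumption on the norms by a
necessary and sufficient one.

\subsection{Hidden convexity and variational formula}
\label{ss:hidden}

\begin{proposition}[{\cite[Proposition~15 (i)--(iii), Theorem~16]{FSM}}]
  Under the assumptions of Theorem~\ref{th:main}, let $f=F\circ\supp$.
  \begin{description}
  \item[$(i)$] The function $g(u)=\sup_{y}\big(\scal{u}{y}-f^{\cc}(y)\big)$ is
    proper, convex and lower semicontinuous on~$\RR^d$, and $f=g\circ n$.
  \item[$(ii)$] For $x\neq0$, we have
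    \begin{equation}
      f(x)=\frac{1}{\norm{x}}\,\min\sum_{K}F(K)\,\norm{z_{(K)}}\;,
      \label{eq:variational}
    \end{equation}
    where the minimum is over the families $(z_{(K)})_{\emptyset\neq K\subset V}$
    of vectors such that $\supp(z_{(K)})\subset K$, $\sum_K z_{(K)}=x$ and
    $\sum_K\norm{z_{(K)}}\leq\norm{x}$.
  \end{description}
\end{proposition}

\begin{proof}
  $\bullet$ $(i)$ As $f$ is bounded, $f^{\cc}$ is finite-valued and $g$ is a
  supremum of affine functions. By Theorem~\ref{th:main},
  $g\circ n=f^{\cc\cc'}=f$. In particular, $g$ is finite on~$\Sphere$, hence
  proper.

  \noindent$\bullet$ $(ii)$ Let $v$ be given by~\eqref{eq:normal} at~$n(x)$.
  Any admissible family satisfies
  \[
    \norm{x}=\sum_K\scal{z_{(K)}}{v}\leq\sum_K\norm{z_{(K)}}\leq\norm{x}\;,
  \]
  so that $\sum_K\norm{z_{(K)}}=\norm{x}$ and $\scal{z_{(K)}}{v}=\norm{z_{(K)}}$
  for all~$K$. When $z_{(K)}\neq0$, Lemma~\ref{le:support} gives
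  $\supp(x)=\supp(v)=\supp(z_{(K)})\subset K$, whence $F(K)\geq f(x)$. The sum
  in~\eqref{eq:variational} is therefore at least $f(x)\norm{x}$. This value is
  reached by taking $z_{(K)}=x$ for $K=\supp(x)$, and $z_{(K)}=0$ otherwise.
\end{proof}

In~\cite{FSM}, formula~\eqref{eq:variational} is written with the generalized
local-$K$-support dual norm of $z=z_{(K)}$, that is, with
\[
  \sup\Big\{\scal{z}{y} \;\Big|\; \supp(y)\subset K\,,\
  \max_{J\subset K}\dnorm{y_J}\leq1\Big\}\;.
\]
This number equals~$\norm{z}$. Indeed, by~\eqref{eq:deletion}, the second
constraint amounts to $\dnorm{y}\leq1$. The first one can then be dropped, since
replacing $y$ by~$y_K$ preserves $\scal{z}{y}$ and does not increase the dual
norm.

\subsection{Characterization of the admissible source norms}
\label{ss:norms}

\begin{proposition}
  \label{pr:norms}
  For an arbitrary source norm, each of the following statements implies the
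  other three.
  \begin{description}
  \item[$(i)$] The support is constant on every segment contained in~$\Sphere$.
  \item[$(ii)$] Every nondecreasing finite-valued FSM has a Capra-subgradient at
    every point.
  \item[$(iii)$] Every nondecreasing FSM with values in $\RR\cup\{+\infty\}$ is
    Capra-convex.
  \item[$(iv)$] The function $\ell_0=|\supp(\cdot)|$ is Capra-convex.
  \end{description}
\end{proposition}

\begin{proof}
  $\bullet$ $(i)\Rightarrow(ii)$. In~\S\ref{ss:proof}, the assumptions on the
  norms served only to get~\eqref{eq:face}. If $u\in\Ball$ and $\scal{u}{v}=1$,
  then every point~$w$ of the segment $[u,x]$ satisfies
  $1=\scal{w}{v}\leq\norm{w}\leq1$. The segment thus lies in~$\Sphere$,
  and~\eqref{eq:face} follows from~$(i)$.

  \noindent$\bullet$ $(ii)\Rightarrow(iii)$. Let $f$ be as in~$(iii)$ and let
  $m\in\RR$. The function $f_m=\min(f,m)$ is a nondecreasing finite-valued FSM,
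  so $f\geq f^{\cc\cc'}\geq f_m^{\cc\cc'}=f_m$. It remains to let $m\to+\infty$.

  \noindent$\bullet$ $(iii)\Rightarrow(iv)$. Take $F(K)=|K|$.

  \noindent$\bullet$ $(iv)\Rightarrow(i)$. By~\eqref{eq:conjugates},
  $\ell_0=\ell_0^{\cc\cc'}$ agrees on~$\Sphere$ with a supremum of affine
  functions. It is therefore convex on any segment $[a,b]\subset\Sphere$. Put
  $J=\supp(a)$ and $K=\supp(b)$. For all but finitely many $t\in\,]0,1[$, the
  support of $ta+(1-t)b$ is $J\cup K$. For such a~$t$, we get
  $|J\cup K|\leq t|J|+(1-t)|K|$, which forces $J=K$.
\end{proof}

Every strictly convex norm satisfies~$(i)$, and no monotonicity is needed. An
example on~$\RR^2$ is $(x_1^2+x_1x_2+x_2^2)^{1/2}$, which
violates~\eqref{eq:deletion} for $u=(1,-1/2)$ and $K=\{1\}$. For characteristic
functions of cones, the role of strict convexity was already known
\cite[Corollary~2.5]{Sets}.

When $d\geq2$, the $\ell_1$ and $\ell_\infty$ norms fail~$(i)$, on the segments
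$[e_1,e_2]$ and $[e_1,e_1+e_2]$ respectively, where $e_1,e_2$ are canonical basis
vectors. We recover that $\ell_0$ is not Capra-convex for these norms
\cite[Theorem~4]{Subdifferential}. Finally, the case of infinite values is raised
as a question after \cite[Theorem~8]{Factorization}. By~$(iii)$, the
value~$+\infty$ can be allowed in Theorem~\ref{th:main} with no further
assumption.

\section{Conclusion}
\label{sec:conclusion}

The Capra-convexity of nondecreasing FSM rests on one property of the source
norm: the support does not change along a segment of the unit sphere.
Orthant-strict monotonicity of the norm and of its dual gives this property
through a single inequality, and any supporting hyperplane then provides a
Capra-subgradient. The local norms of~\cite{FSM} remain useful to describe
conjugates and whole subdifferentials, which we have not attempted, but the
theorem does not require them.

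\end{document}
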